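\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[top=1.3in,left=1.2in,bottom=1.3in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[skip=8pt plus1pt,indent=0pt]{parskip}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\relu}{\textnormal{\textsc{ReLU}}}
\newcommand{\step}{\textnormal{\textsc{Step}}}
\newcommand{\fdec}{f_{\mathrm{dec}}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{A short proof of the minimum width theorem\\ for squashable activation functions}
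\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shin, Kim, Hwang, and Park proved that networks with a \emph{squashable} activation function are dense in $L^p([0,1]^{d_x},\bbR^{d_y})$ at width $\max\{d_x,d_y,2\}$, and that this width is optimal except possibly when $d_x=d_y=1$ and the activation function is not monotone.
We give a short, self-contained proof of their theorem, including the lower bounds.
The upper bound comes from two one-line recursions. The first produces a scalar function whose orbits approximately fill a cube. The second produces approximate threshold functions, any linear combination of which can be computed at width two. The bounded convergence theorem then completes the proof, with no layer-by-layer error estimates.
\end{abstract}

\section{Introduction}

Universal approximation theorems describe which architectures can approximate arbitrary functions. With no limit on the width, one hidden layer and a continuous non-polynomial activation function are enough \citep{leshno93}. With no limit on the depth, a bounded width is enough, and one may ask for the smallest such width in terms of the input dimension $d_x$ and the output dimension $d_y$.

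For $L^p$ approximation on the unit cube, \citet{shin25} answered this question for the activation functions they call squashable. Roughly speaking, these are the functions whose width-one networks approximate both the identity and, in a strictly increasing way, the binary step function. The answer is $\max\{d_x,d_y\}$ whenever this number is at least two. The hypothesis and the answer are simple, but the proof passes through a series of geometric constructions and nested error estimates. The purpose of this paper is to show that most of them can be avoided.

\subsection{Related works}

Early width bounds were obtained by \citet{lu17} and \citet{hanin17} for $\relu$, and by \citet{kidger20} for general activation functions. \citet{park21} found the exact value $\max\{d_x+1,d_y\}$ for $\relu$ networks and $L^p(\bbR^{d_x},\bbR^{d_y})$. They introduced the \emph{coding scheme}, in which an encoder compresses the quantized input to one number and a decoder expands one number to the output.

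On a compact domain, \citet{cai23} proved the lower bound $\max\{d_x,d_y\}$ for arbitrary activation functions, and obtained the exact value $\max\{d_x,d_y,2\}$ for leaky-$\relu$ through approximation by flows. \citet{rochau24} reproved the latter result with the coding scheme, and \citet{kim24} used the scheme to treat $\relu$ and its variants. These upper bounds rely on the particular shape of the activation function. More recent work addresses other settings, such as residual networks \citep{zhou26}, neural flows \citep{caitai26}, and the uniform norm \citep{chu26}.

The closest work is \citet{shin25}, which contains the only earlier proof for all squashable functions that we know of. Its decoder is an approximate space-filling curve, built from networks that approximate indicators of unions of intervals. Its encoder has three stages, each with its own construction. The first separates the cells of a grid by moving columns between neighborhoods of two parallel lines. The second sends the resulting intervals to prescribed values. The third forces the range into $[0,1]$, to control the error between the cells.

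\subsection{Summary of contributions}

We prove the theorem of \citet{shin25} in its original form (Theorem~\ref{thm:main}), using no earlier result about neural networks. We keep the coding scheme and simplify its parts as follows; see also Table~\ref{table:summary}.
\begin{itemize}
\item \emph{One construction gives the whole encoder.} A single neuron can pass through approximations of $\step(t-1),\step(t-2),\dots$ while a second neuron adds them up with arbitrary coefficients. Such sums both label the cells and assign values to the labels. They are bounded independently of their accuracy, so the range needs no correction.
\item \emph{The decoder needs only finitely many signs.} We construct a function $h$ that alternates in sign at $1,\dots,N$, and prescribe nothing about its other values. After scaling, the decoder is the orbit map $t\mapsto(t,h(t),h(h(t)),\dots)$.
\item \emph{No error is propagated through the layers.} In both recursions, each approximate step function is chosen after the earlier ones have been fixed, and it is applied to their exact output.
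\end{itemize}

\begin{table}[t]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}. Numbers in the middle column refer to arXiv:2504.07371.}
\label{table:summary}
\smallskip
\small
\begin{tabular}{|l|P{6.3cm}|P{5cm}|}
\hline
\textbf{Task} & \textbf{\citet{shin25}} & \textbf{This paper}\\
\hline\hline
Fill the cube & approximate indicators, then refine families of intervals (Lemmas 11 and 18) & orbits of the function given by \eqref{eq:h}\\
\hline
Label the cells & move columns of a grid (Lemmas 13 and 19) & the sum \eqref{eq:sum}\\
\hline
Assign values & shift intervals one at a time (Lemma 12) & the same sum\\
\hline
Bound the range & iterate a correcting network (Lemma 12) & automatic\\
\hline
Control the error & moduli of continuity (Appendices B--E) & continuity and bounded convergence\\
\hline
Lower bounds & cited from \citet{kim24} & proved in Section~\ref{sec:lb}\\
\hline
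\end{tabular}
\end{table}

Several ideas are borrowed. The base-$N$ labeling of cells follows \citet{park21}, and the approximation of the identity by a difference quotient is used by \citet{kidger20}. From \citet{shin25} we take the use of a filling curve as the decoder, the creation of oscillations by feeding one approximate step into the next, and the observation that a strictly increasing approximate step preserves the order of its inputs. \citet{bailey18} fill a cube with iterated tent maps in $\relu$ networks, and our way of finding an orbit is the standard covering argument of interval dynamics \citep{li75}. The obstructions behind the lower bounds are those of \citet{cai23} and \citet{kim24}.

\subsection{Organization}

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:main} recalls squashability and states the theorem. The proof is in Section~\ref{sec:proof}, followed by closing remarks in Section~\ref{sec:conclusion}.

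\section{Problem setup and notations}\label{sec:setup}

Fix $d_x,d_y\in\bbN$ and $p\in[1,\infty)$. We write $[n]=\{1,\dots,n\}$ and $\|f\|_{L^p}=(\int_{[0,1]^{d_x}}\|f(x)\|_p^p\,dx)^{1/p}$. The $i$-th coordinate of $f(x)$ is $f(x)_i$, and the $n$-th iterate of $h:\bbR\to\bbR$ is $h^n$. The identity of $\bbR$ is denoted by $\iota$, and the indicator function of $[0,\infty)$ by $\step$.

\subsection{Fully-connected networks}

A \emph{$\sigma$ network} is a map
\[
A_L\circ\phi_{L-1}\circ A_{L-1}\circ\cdots\circ\phi_1\circ A_1,\qquad L\ge2,
\]
where each $A_\ell:\bbR^{d_{\ell-1}}\to\bbR^{d_\ell}$ is affine and each $\phi_\ell$ applies $\sigma:\bbR\to\bbR$ to every coordinate. In a \emph{$(\sigma,\iota)$ network}, each coordinate of each $\phi_\ell$ may use either $\sigma$ or $\iota$. We say that the network has \emph{width $w$} if $d_1,\dots,d_{L-1}\le w$; equality can always be arranged by adding unused neurons. The \emph{minimum width} $w_\sigma$ is the least $w\in\bbN$ for which $\sigma$ networks of width $w$ are dense in $L^p([0,1]^{d_x},\bbR^{d_y})$.

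We count widths by two rules. First, composing networks of width $w$ with each other or with affine maps gives a network of width $w$, because adjacent affine maps merge. Second, a $(\sigma,\iota)$ network can carry $r$ further coordinates unchanged at the cost of $r$ in width. For example, if $\rho$ is a $\sigma$ network of width $1$, then applying $\rho$ to one coordinate of $\bbR^2$ is a $(\sigma,\iota)$ network of width $2$.

\section{Main results}\label{sec:main}

\subsection{Squashable activation functions}

The following conditions and definition are due to \citet{shin25}.

\begin{condition}\label{cond:id}
At some point $z\in\bbR$, the function $\sigma$ is continuously differentiable with $\sigma'(z)\ne0$.
\end{condition}

\begin{condition}\label{cond:step}
The function $\sigma$ is continuous. Moreover, given a compact $\mcK\subset\bbR$ and $\varepsilon,\zeta>0$, some $\sigma$ network $\rho:\bbR\to\bbR$ of width $1$ is strictly increasing on $\mcK$, maps $\mcK$ into $[0,1]$, and satisfies
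\[
|\rho(t)-\step(t)|\le\varepsilon\quad\text{for all }t\in\mcK\text{ with }|t|\ge\zeta.
\]
\end{condition}

\begin{definition}
We call $\sigma:\bbR\to\bbR$ \emph{squashable} when Conditions~\ref{cond:id} and~\ref{cond:step} both hold.
\end{definition}

The only role of Condition~\ref{cond:id} is to let us work with $(\sigma,\iota)$ networks.

\begin{lemma}\label{lem:identity}
If $\sigma$ is squashable, then on any compact set every $(\sigma,\iota)$ network $f$ of width $w$ is a uniform limit of $\sigma$ networks of width $w$.
\end{lemma}

\begin{proof}
The function $q(u)=\frac{\sigma(z+u)-\sigma(z)}{u\,\sigma'(z)}$, extended by $q(0)=1$, is continuous on $\bbR$. Obtain $f_\tau$ from $f$ by replacing every $\iota$ with $t\mapsto t\,q(\tau t)$. Then $f_0=f$, and $f_\tau(x)$ is jointly continuous in $(\tau,x)$, so $f_\tau\to f$ uniformly on compact sets as $\tau\to0$. For $\tau\ne0$ we have $t\,q(\tau t)=\frac{\sigma(z+\tau t)-\sigma(z)}{\tau\,\sigma'(z)}$, so $f_\tau$ is a $\sigma$ network of width $w$.
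\end{proof}

\subsection{Minimum width with squashable functions}

\begin{theorem}[\citealp{shin25}]\label{thm:main}
Suppose that $\sigma$ is squashable. If $\max\{d_x,d_y\}\ge2$, then $w_\sigma=\max\{d_x,d_y\}$. If $d_x=d_y=1$, then $w_\sigma\in\{1,2\}$, and $w_\sigma=2$ when $\sigma$ is also monotone.
\end{theorem}

\citet{shin25} show separately that non-affine analytic functions and many piecewise smooth functions, including leaky-$\relu$, are squashable. Those criteria supply examples for the theorem and play no part in its proof.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The theorem follows at once from an upper bound and a lower bound.

\begin{lemma}\label{lem:ub}
If $\sigma$ is squashable, then $w_\sigma\le\max\{d_x,d_y,2\}$.
\end{lemma}

\begin{lemma}\label{lem:lb}
Let $\sigma$ be continuous. Then $\sigma$ networks of width $w$ are not dense in $L^p([0,1]^{d_x},\bbR^{d_y})$ in any of the following cases: \textup{(a)} $w<d_x$; \textup{(b)} $w=d_x=d_y=1$ and $\sigma$ is monotone; \textup{(c)} $w<d_y$.
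\end{lemma}

In Sections~\ref{sec:ub}--\ref{sec:encoder}, $\sigma$ is squashable and an unqualified ``network'' is a $(\sigma,\iota)$ network. All such networks are continuous.

\subsection{Proof of Lemma~\ref{lem:ub}}\label{sec:ub}

\begin{definition}
The \emph{$N$-cells} are the open cubes $\prod_{i=1}^{d_x}(\frac{\nu_i-1}{N},\frac{\nu_i}{N})$ with $\nu\in[N]^{d_x}$. A function on $[0,1]^{d_x}$ is a \emph{grid function} if, for some $N\ge2$, it is constant on each $N$-cell.
\end{definition}

The next two lemmas provide the decoder and the encoder. They are proved in Sections~\ref{sec:decoder} and~\ref{sec:encoder}.

\begin{lemma}\label{lem:decoder}
Let $\mcD\subset\bbR^d$ be bounded and $\delta>0$. There is a network $\fdec:\bbR\to\bbR^d$ of width $d$ such that every $y\in\mcD$ satisfies $\|\fdec(t)-y\|_\infty\le\delta$ for some $t\in\bbR$.
\end{lemma}

\begin{lemma}\label{lem:encoder}
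Every grid function $c:[0,1]^{d_x}\to\bbR$ is the almost everywhere limit of a sequence of networks of width $\max\{d_x,2\}$ that are uniformly bounded on $[0,1]^{d_x}$.
\end{lemma}

Grid functions are dense in $L^p([0,1]^{d_x},\bbR^{d_y})$, since continuous functions on the cube are dense and uniformly continuous. By Lemma~\ref{lem:identity}, it therefore suffices to approximate a grid function $f^*$ by $(\sigma,\iota)$ networks of width $\max\{d_x,d_y,2\}$.

Let $\delta>0$, and apply Lemma~\ref{lem:decoder} to the finite set of values that $f^*$ takes on its cells. Choosing one parameter $t$ for each cell gives a real-valued grid function $c$ with
\[
\|\fdec\circ c-f^*\|_{L^p}\le d_y^{1/p}\delta.
\]
Let $f_n\to c$ be the sequence from Lemma~\ref{lem:encoder}. The networks $\fdec\circ f_n$ have width $\max\{d_x,d_y,2\}$. Since $\fdec$ is a fixed continuous function on $\bbR$, they are uniformly bounded on the cube and converge to $\fdec\circ c$ almost everywhere. By the bounded convergence theorem, they converge in $L^p$. As $\delta$ was arbitrary, Lemma~\ref{lem:ub} follows.\qed

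\subsection{Proof of Lemma~\ref{lem:decoder}}\label{sec:decoder}

For $d=1$ take $\fdec=\iota$, so let $d\ge2$. The set $\mcD$ lies in $b+\delta[1,N]^d$ for some $b\in\bbR^d$ and some integer $N\ge2$. After an affine change of the output, we may thus assume that $\mcD=[1,N]^d$ and $\delta=1$.

\textbf{Construction of alternating signs.}
Define
\begin{equation}\label{eq:h}
h_0(t)=t,\qquad h_k(t)=t-\big(k+\tfrac12\big)\,\rho_k(h_{k-1}(t))\quad\text{for }k\in[N].
\end{equation}
We choose the width-$1$ $\sigma$ networks $\rho_k$ in turn so that, for all $j\in[N]$,
\begin{equation}\label{eq:signs}
h_k(j)>0\ \text{ if }j>k,\qquad (-1)^{k-j}h_k(j)<0\ \text{ if }j\le k.
\end{equation}
This holds for $k=0$. If it holds for $k-1$, then the finite set $h_{k-1}([N])$ does not contain $0$, so Condition~\ref{cond:step} gives a $\rho_k$ that is within $1/(4k+2)$ of $\step$ on this set. Then $h_k(j)$ is within $1/4$ of
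\[
\begin{cases}
j&\text{if }h_{k-1}(j)<0,\\
j-k-\frac12&\text{if }h_{k-1}(j)>0.
\end{cases}
\]
Hence $h_k(j)$ is positive for $j>k$, and its sign is opposite to that of $h_{k-1}(j)$ for $j\le k$. This proves \eqref{eq:signs}.

In particular, $h_N(1),\dots,h_N(N)$ are nonzero and alternate in sign. Put $h=\lambda h_N$, with $\lambda$ so large that $|h(j)|\ge N$ for all $j\in[N]$. The intermediate value theorem gives
\begin{equation}\label{eq:cover}
h([j,j+1])\supset[1,N]\quad\text{for all }j\in[N-1].
\end{equation}
The map $t\mapsto(t,h(t))$ is a network of width $2$: start from $(t,t)$, apply $(t,v)\mapsto(t,\,t-(k+\frac12)\rho_k(v))$ for $k=1,\dots,N$, and multiply the second coordinate by $\lambda$.

\textbf{Construction of the decoder.}
Let
\[
\fdec(t)=\big(t,h(t),h^2(t),\dots,h^{d-1}(t)\big).
\]
This is the composition of the maps $(t_1,\dots,t_i)\mapsto(t_1,\dots,t_i,h(t_i))$ for $i\in[d-1]$, each of which is a network of width $(i-1)+2\le d$.

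Given $y\in[1,N]^d$, we choose $t_d,\dots,t_1\in[1,N]$ in this order. Set $t_d=y_d$. For $i<d$, take $j\in[N-1]$ with $y_i\in[j,j+1]$, and use \eqref{eq:cover} to find $t_i\in[j,j+1]$ with $h(t_i)=t_{i+1}$. Then $\fdec(t_1)=(t_1,\dots,t_d)$, and $|t_i-y_i|\le1$ for every $i$.\qed

\subsection{Proof of Lemma~\ref{lem:encoder}}\label{sec:encoder}

Let $c$ be constant on each $N$-cell, put $M=N^{d_x}$, and let $\eta>0$. At width $d_x$ there is no spare neuron, so comparing a coordinate $t$ with a threshold overwrites $t$. However, the new value $s(t)$ is strictly increasing in $t$. We can therefore still compare $t$ with the next threshold $k$, by comparing $s(t)$ with the constant $s(k)$.

\textbf{Construction of threshold sums.}
Define
\begin{equation}\label{eq:s}
s_0(t)=t,\qquad s_k(t)=\rho_k\big(s_{k-1}(t)-s_{k-1}(k)\big)\quad\text{for }k\in[M-1].
\end{equation}
We choose new width-$1$ $\sigma$ networks $\rho_k$, depending on $\eta$, so that each $s_k$ with $k\ge1$ is strictly increasing on $[0,M]$, maps $[0,M]$ into $[0,1]$, and satisfies
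\begin{equation}\label{eq:threshold}
|s_k(t)-\step(t-k)|\le\eta\quad\text{for all }t\in[0,M]\text{ with }|t-k|\ge\eta.
\end{equation}
Suppose that $s_{k-1}$ is strictly increasing on $[0,M]$, as $s_0$ is. On this interval, $g(t)=s_{k-1}(t)-s_{k-1}(k)$ is continuous, is strictly increasing, and has the same sign as $t-k$. So there is $\zeta>0$ with $|g|\ge\zeta$ on the compact set $\{t\in[0,M]:|t-k|\ge\eta\}$. Take $\rho_k$ from Condition~\ref{cond:step} with this $\zeta$, with $\mcK=g([0,M])$, and with $\varepsilon=\eta$. Then $s_k=\rho_k\circ g$ has all three properties.

For any $n\in[M-1]$ and $a_1,\dots,a_n\in\bbR$, the map
\begin{equation}\label{eq:sum}
(t,v)\mapsto v+\sum_{k=1}^{n}a_ks_k(t)
\end{equation}
is a network of width $2$. Indeed, for $k=1,\dots,n$, update the first coordinate from $s_{k-1}(t)$ to $s_k(t)$ by \eqref{eq:s}, and then add $a_k$ times the first coordinate to the second. At the end, output the second coordinate.

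\textbf{Construction of the encoder.}
Label the $N$-cell containing $x$ by $\sum_{i=1}^{d_x}N^{i-1}\lfloor Nx_i\rfloor$. Each $m\in\{0,\dots,M-1\}$ labels exactly one cell; let $c_m$ be the value of $c$ there. Define
\[
u_\eta(x)=Nx_1+\sum_{i=2}^{d_x}N^{i-1}\sum_{k=1}^{N-1}s_k(Nx_i),
\qquad
f_\eta(x)=c_0+\sum_{k=1}^{M-1}(c_k-c_{k-1})\,s_k(u_\eta(x)).
\]
We check that the functions $f_\eta$, for $\eta=1,\frac12,\frac13,\dots$, form the required sequence.

\emph{Width.} Start with $v=Nx_1$. For $i=2,\dots,d_x$, update $v$ by applying a map of the form \eqref{eq:sum} to $(Nx_i,v)$ while carrying $x_{i+1},\dots,x_{d_x}$. Each update has width $2+(d_x-i)\le d_x$, and the final value of $v$ is $u_\eta(x)$. One more map of the form \eqref{eq:sum}, applied to $(u_\eta(x),c_0)$, gives $f_\eta(x)$. So $f_\eta$ is a network of width $\max\{d_x,2\}$.

\emph{Boundedness.} Let $x\in[0,1]^{d_x}$. Since $s_k([0,M])\subset[0,1]$ for $k\ge1$, we have
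\[
0\le u_\eta(x)\le N+(N-1)\sum_{i=2}^{d_x}N^{i-1}=M,
\qquad\text{and hence}\qquad
|f_\eta(x)|\le|c_0|+\sum_{k=1}^{M-1}|c_k-c_{k-1}|.
\]
The last bound does not depend on $\eta$.

\emph{Convergence.} Fix $x$ in the cell with label $m$, and let $\eta\to0$. No $Nx_i$ is an integer, so \eqref{eq:threshold} gives $\sum_{k=1}^{N-1}s_k(Nx_i)\to\lfloor Nx_i\rfloor$. Therefore
\[
u_\eta(x)\to m+\big(Nx_1-\lfloor Nx_1\rfloor\big)\in(m,m+1),
\]
and $u_\eta(x)\in[m+\eta,m+1-\eta]$ for all small $\eta$. By \eqref{eq:threshold} again, $s_k(u_\eta(x))$ tends to $1$ for $k\le m$ and to $0$ for $k>m$. Thus $f_\eta(x)\to c_0+\sum_{k=1}^m(c_k-c_{k-1})=c_m=c(x)$. The cells cover the cube up to a null set, which finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:lb}}\label{sec:lb}

\textbf{Cases (a) and (b).}
For every $\sigma$ network $f$ of width $w$, there is $v\in\bbR^{d_x}$ with $\|v\|_\infty=1/3$ such that
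\[
f(x+v)_1\ge f(x)_1\quad\text{for all }x\in\bbR^{d_x}.
\]
In case (a), take $v$ in the kernel of the linear part of $A_1$. In case (b), $f$ is a composition of monotone functions of one variable, so one of $v=\pm1/3$ works.

Let $\mcB=(\frac13,\frac23)^{d_x}$ and $f^*=(\mathbf 1_{\mcB},0,\dots,0)$. The sets $\mcB$ and $\mcB+v$ are disjoint subsets of the unit cube. So the error $r(x)=f^*(x)_1-f(x)_1$ satisfies $r(x)-r(x+v)\ge1$ for $x\in\mcB$. Integrating over $\mcB$ gives
\[
3^{-d_x}\le\int_{\mcB}|r|+\int_{\mcB+v}|r|\le\|r\|_{L^1}\le\|f^*-f\|_{L^p}.
\]
Since $f^*$ does not depend on $f$, it cannot be approximated.

\textbf{Case (c).}
The range of a $\sigma$ network of width $w<d_y$ lies in the range of $A_L$, and hence in an affine hyperplane. Let $f^*$ be a simple function that takes each of $d_y+1$ affinely independent values $y^{(0)},\dots,y^{(d_y)}$ on a set of positive measure. If such networks converged to $f^*$ in $L^p$, a subsequence $f_n$ would converge almost everywhere. There would then be points $x^{(0)},\dots,x^{(d_y)}$ with $f_n(x^{(i)})\to y^{(i)}$ for all $i$. Affine independence is an open condition, so for large $n$ the points $f_n(x^{(i)})$ would lie in no common hyperplane, a contradiction.\qed

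\section{Conclusion}\label{sec:conclusion}

We have derived the minimum width theorem for squashable activation functions from the recursions \eqref{eq:h} and \eqref{eq:s} and elementary real analysis. The proof also shows what each hypothesis is for. Condition~\ref{cond:id} serves only to remove identity neurons, and a nonzero derivative at one point is enough for this. The decoder uses the approximation of $\step$ only on finite sets that avoid $0$. The remaining two requirements on $\rho$ enter only in the encoder, where strict monotonicity lets one neuron be compared with many thresholds and the range $[0,1]$ gives bounded convergence.

\begin{thebibliography}{99}

\bibitem[Bailey and Telgarsky(2018)]{bailey18}
B.~Bailey and M.~Telgarsky.
Size-noise tradeoffs in generative networks.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.11158.

\bibitem[Cai(2023)]{cai23}
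Y.~Cai.
Achieve the minimum width of neural networks for universal approximation.
In \emph{International Conference on Learning Representations}, 2023. arXiv:2209.11395.

\bibitem[Cai and Tai(2026)]{caitai26}
Y.~Cai and X.-C.~Tai.
Universal approximation by neural flows with separation structure.
arXiv:2612.39034, 2026.

\bibitem[Chu and Weinkove(2026)]{chu26}
B.~Chu and B.~Weinkove.
The minimal width of neural networks and immersions of real projective space.
arXiv:2610.20229, 2026.

\bibitem[Hanin and Sellke(2017)]{hanin17}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem[Kidger and Lyons(2020)]{kidger20}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \emph{Conference on Learning Theory}, PMLR 125:2306--2327, 2020.

\bibitem[Kim et~al.(2024)]{kim24}
N.~Kim, C.~Min, and S.~Park.
Minimum width for universal approximation using ReLU networks on compact domain.
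In \emph{International Conference on Learning Representations}, 2024. arXiv:2309.10402.

\bibitem[Leshno et~al.(1993)]{leshno93}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Li and Yorke(1975)]{li75}
T.-Y.~Li and J.~A.~Yorke.
Period three implies chaos.
\emph{American Mathematical Monthly}, 82:985--992, 1975.

\bibitem[Lu et~al.(2017)]{lu17}
Z.~Lu, H.~Pu, F.~Wang, Z.~Hu, and L.~Wang.
The expressive power of neural networks: A view from the width.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Park et~al.(2021)]{park21}
S.~Park, C.~Yun, J.~Lee, and J.~Shin.
Minimum width for universal approximation.
In \emph{International Conference on Learning Representations}, 2021. arXiv:2006.08859.

\bibitem[Rochau et~al.(2024)]{rochau24}
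D.~Rochau, R.~Chan, and H.~Gottschalk.
New advances in universal approximation with neural networks of minimal width.
arXiv:2411.08735, 2024.

\bibitem[Shin et~al.(2025)]{shin25}
J.~Shin, N.~Kim, G.~Hwang, and S.~Park.
Minimum width for universal approximation using squashable activation functions.
In \emph{International Conference on Machine Learning}, PMLR 267:55096--55121, 2025. arXiv:2504.07371.

\bibitem[Zhou et~al.(2026)]{zhou26}
Q.~Zhou, X.~Zhou, and X.-S.~Yang.
Minimum block width for universal approximation by residual neural networks with inner width one.
arXiv:2607.04597, 2026.

\end{thebibliography}

\end{document}
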